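# How Much Disparity Reduction Can a Mismeasured Exposure Hide? Sharp Bounds for Weighted Causal Decompositions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Causal decomposition analysis is used to rule intervention targets out as well as in. A large residual disparity is evidence against a target only if it is not an artifact of how the exposure was measured. Under monotonicity, nondifferential error is known to understate the disparity reduction. We determine by how much, without a model for the error, replicate measurements, or smoothness of the latent dose-response curve. For a binary outcome we derive the sharp upper bound under simultaneous mismeasurement and unmeasured confounding, and show that it is the infimum of a family of weighted means. When the covariates are continuous, no valid confidence limit can improve on this bound at any sample size, and we construct a finite-sample limit that approaches it. For a continuous exposure measure we find two laws, with exact constants. If error changes each weight by at most a factor $\Gamma$, the hidden reduction has order $(\log\Gamma)^2$, whereas the marginal sensitivity model gives order $\log\Gamma$. If only the reliability $r$ of the weights tends to one, it has order $(1-r)^{2/3}$, so the classical attenuation correction can be too small by an unbounded factor.

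## 1 Introduction

Sexual minority youth report suicidal ideation far more often than their heterosexual peers. Trials of interventions that might close this gap are expensive, so candidates are first screened in observational data. Causal decomposition analysis [1–3] does this by asking how much of the gap would disappear if the two groups had the same distribution of a modifiable exposure.

Shen et al. [4] applied this approach to parental support and estimated that equalizing it would remove 0.04 from a disparity of 0.251. They then asked how strong a hidden confounder would have to be to conceal a complete reduction. They concluded that the benefit is at most modest and that other targets should be screened.

A negative conclusion of this kind faces a second threat. Children who report the same support need not receive the same support, and those in the disadvantaged group will tend to receive less. Equalizing the report leaves part of the true gap in place, and that part is counted as residual disparity. This objection has been raised against adjusted disparities for decades [5]. Answering it requires an upper bound on the reduction that error can hide.

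**Methodological contributions.** Shen et al. place their sensitivity model directly on the ratio of an ideal weight to an observed weight. We use this device for a different purpose, taking the ideal weight to be the one that a perfectly measured exposure would give.

- Theorem 1 gives the sharp upper bound under mismeasurement and confounding together, for every compatible observed distribution.
- Theorem 2 shows that this bound is the exact limit of valid inference when covariates are continuous.
- Theorem 3 gives its size under bounded error and under a reliability constraint.

**Substantive contributions.** With a finely graded exposure, bounded mismeasurement is much less damaging than a confounder of the same nominal strength. With a dichotomized exposure, most of this protection can be lost. The results also apply to residual confounding by a mismeasured confounder: read the group as a treatment and the exposure as the confounder.

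Section 2 gives notation and earlier work. Section 3 presents the model, the bound and inference. Section 4 evaluates the bound, Section 5 illustrates it, and Section 6 discusses its limits. Proofs are in the Appendix.

### 1.1 The exposure in the ABCD Study

The analysis in [4] uses the Adolescent Brain Cognitive Development (ABCD) Study. Children rated each caregiver on two three-point items. A child counted as supported if every rating was the highest, and as unsupported if none was. This rule retained 4,510 of 11,622 children. Allowing one middle rating in the supported group moved the estimated reduction from 0.04 to 0.021, so the definition of the exposure has a material effect on the answer.

## 2 Background

### 2.1 Setup and notation

We observe independent copies of $(G,X,Z,Y)$. Here $G=1$ marks the minority group, $X$ is a covariate vector and $Z$ is the reported exposure. The outcome $Y\in\{0,1\}$ is coded so that 1 is favorable. Write $V=(X,Z)$, and write $P_0,P_1$ and $E_0,E_1$ for probability and expectation within each group. We assume that the law of $X$ has the same null sets in both groups. Define

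$$w(V)=\frac{dP_0(Z\mid X)}{dP_1(Z\mid X)},\qquad b(V)=E_1[Y\mid V],\qquad \mu_{\rm obs}=E_1[wY].$$

Thus $w$ is the usual decomposition weight and $\mu_{\rm obs}$ is the usual counterfactual mean.

Let $T\in\mathbb R$ be the true exposure, with jointly measurable potential outcomes $Y(t)$ and $Y=Y(T)$ in group 1. We require our assumptions only within levels of $H=(X,S)$, where $S$ is some unrecorded trait unrelated to group and report. Taking $S$ constant gives the conventional assumptions, which we call the *basic model*.

**Assumption 1 (Nondifferential reporting).** $S\perp(G,Z)\mid X$; $\;Z\perp G\mid T,H$; and $Z\perp Y\mid T,H,G=1$.

The ideal weight, assumed to exist, and the latent regression are

$$W=w^*(T,H)=\frac{dP_0(T\mid H)}{dP_1(T\mid H)},\qquad M=m(T,H)=E_1[Y\mid T,H].$$

**Assumption 2 (Monotonicity).** Both $w^*(t,H)$ and $m(t,H)$ are nondecreasing in $t$.

In words, higher true support is more typical of the reference group and is associated with better outcomes. These are monotonicity conditions of the type used by Ogburn and VanderWeele [6]. Both functions may have jumps.

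The target is $\mu_R=E_1[Y(R)]$, where $R$ is drawn from $P_0(T\mid H)$ independently of everything else given $H$. The disparity reduction is $\mu_R-E_1Y$ and the residual disparity is $E_0Y-\mu_R$. All of $X$ is treated as allowable until Section 6.

### 2.2 Unmeasured confounding

The true exposure may also be confounded by a non-allowable variable $U$.

**Assumption 3 (Bounded confounding).** $E_1[Y\mid T=t,H,U]=E_1[Y(t)\mid H,U]$. In group 1, given $H$, the law of $(T,U)$ has a density $\kappa\in[\Lambda^{-1},\Lambda]$ with respect to the product of its marginals.

Adjusting for $U$ multiplies the weight by $1/\kappa$, so this is the model of [4] applied to $T$. We will use

$$\psi(m)=\min\{\Lambda m,\;1-(1-m)/\Lambda\},\qquad \psi_-(m)=1-\psi(1-m).$$

The function $\psi$ is increasing and concave on $[0,1]$. It is affine on each side of $a_\Lambda=1/(1+\Lambda)$.

### 2.3 Related literature

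**Measurement error.** Ogburn and VanderWeele [6] establish the direction of the bias under monotonicity. Its magnitude is available in parametric models [7] and through small-variance expansions around a fixed smooth model [8,9]. Point identification is possible with a known error law or with several proxies and a completeness condition [10,11]. Manski and Tamer [12] bound a monotone regression when the regressor is observed in intervals. Guo et al. [13] use robust optimization over a neighborhood of the noisy distribution. We know of no earlier sharp magnitude bound for a latent weight and a latent regression that are both monotone, or of the two laws in Theorem 3.

**Sensitivity analysis.** The marginal sensitivity model is due to Tan [14] and was developed by Zhao et al. [15]. Dorn and Guo [16] sharpened it by quantile balancing, and [17,18] treat general exposures. The function $\psi$ is the binary-outcome form of those bounds. The variance-based model is due to Huang and Pimentel [19]. Rudolph and Stuart [20] proposed handling measurement error with sensitivity analyses designed for confounding. Section 4 shows that doing so can lose an order of magnitude in the sensitivity parameter.

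**Inference.** We use the principle that any feasible dual solution yields a valid bound, as in Ji et al. [21]. The argument that hides a latent variable in a continuous covariate follows the idea of Barber [22].

## 3 Sensitivity model

Fix a constant $C<\infty$, a number $\sigma\in(0,C]$, and measurable functions with $0\le\underline w\le w\le\overline w\le C$.

**Assumption 4 (Size of the error).** In group 1, $\underline w(V)\le W\le\overline w(V)$ almost surely, and $E_1(W-w)^2\le\sigma^2$.

We call $[\underline w,\overline w]$ the *window*. The *$\Gamma$-model* has window $[w/\Gamma,\,w\Gamma]$ and $\sigma=C$, which makes the variance constraint vacuous.

Assumption 1 implies $E_1[W\mid V,S]=w$ (Lemma 1). An identity of this kind is needed for a variance-based analysis, and [4] notes that it can fail for decomposition weights under confounding. Under mismeasurement it holds. If $r=\operatorname{Var}_1(w)/\operatorname{Var}_1(W)$ denotes the reliability of the weights, then

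$$E_1(W-w)^2=\operatorname{Var}_1(w)\,\frac{1-r}{r}.$$

The window can be calibrated from the observed weights. Suppose that $Z$ is an integer score and $|T-Z|\le d$. Everyone reporting $z+2d$ has at least as much true exposure as anyone reporting $z$. Assumption 2 therefore gives $w(x,z-2d)\le W\le w(x,z+2d)$ at $V=(x,z)$, provided those scores occur. Separate bounds are needed only near the ends of the scale.

### 3.1 Parameter identification

For $s=(s_1,s_2)$ with $0\le s_1\le s_2\le C$, define the staircase

$$D_s=\big([0,s_1]\times\{0\}\big)\cup\big([s_1,s_2]\times\{a_\Lambda\}\big)\cup\big([s_2,C]\times\{1\}\big).$$

For a bounded measurable weight $g(v)$ and a number $\lambda\ge0$, let

$$h_s(v)=\max\;E\big[W'\psi(A)-g(v)A-\lambda\{W'-w(v)\}^2\big].\tag{1}$$

The maximum is over laws of $(W',A)$ on $D_s$ such that $W'$ lies in the window at $v$ and has mean $w(v)$. There is one moment constraint, so two-point laws suffice. Set

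$$c_{g,\lambda}(x)=\max_s E_1[h_s(V)\mid X=x],$$

$$\mu^+=\inf_{g,\;\lambda\ge0}\Big\{E_1[g(V)Y]+E_1[c_{g,\lambda}(X)]+\lambda\sigma^2\Big\}.\tag{2}$$

Each term in the infimum is a weighted mean of the outcome plus a penalty that does not involve the outcome.

**Theorem 1 (Sharp bound).** *Suppose the observed law is compatible with Assumptions 1–4. The compatible values of $\mu_R$ form an interval.*

1. *Its upper endpoint is $\mu^+$, and this value is attained.*
2. *Every compatible value is at least $E_1[w\,\psi_-(b)]$. This value is attained if $w$ and $b$ are comonotone given $X$.*

At $\Lambda=1$, part 2 is the known attenuation direction, $\mu_R\ge\mu_{\rm obs}$. Part 1 is the new statement. It shows that a search over all error laws, confounders and monotone curves reduces to curves with two steps.

### 3.2 Constructing confidence limits

The basic model is smaller than the model of Theorem 1, so one might hope for a better limit by assuming that $S$ is absent. With continuous covariates this is impossible.

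To state a matching positive result, suppose that the exposure densities $p_{0,\theta}(z\mid x)$ and $p_{1,\theta}(z\mid x)>0$ follow a parametric model with true value $\theta_0$. Assume that the densities and windows are continuous in $\theta$, with $C$ fixed. Let $\Theta_n$ be a confidence set of level $1-\gamma$ for $\theta_0$.

Enumerate as $(g_j,\lambda_j)_{j\ge1}$ all pairs in which $\lambda_j\ge0$ is rational and $g_j$ is a rational simple function on a fixed countable algebra generating the Borel sets. Put $B_j=C+2\|g_j\|_\infty$, and let $\mathbb P_n$ average over the $n_1$ observations in group 1. Maximizing over $\Theta_n$ as in [23], define

$$\widehat\mu_n^+=\sup_{\theta\in\Theta_n}\inf_j\left\{\mathbb P_n\big[g_jY+c^{\theta}_{g_j,\lambda_j}(X)\big]+\lambda_j\sigma^2+B_j\sqrt{\frac{2\log(2^j/\alpha)}{n_1}}\right\}.$$

**Theorem 2 (Exact limit of inference).** *Let the observed law $P$ be compatible with Assumptions 1–4.*

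1. *Suppose the law of $X$ has no atoms. Let $L_n$ be any statistic with $\Pr(L_n\ge\mu_R)\ge1-\alpha$ throughout the basic model. Then $P(L_n\ge\mu^+)\ge1-\alpha$. This holds for every $n$, even if the law of $(G,X,Z)$ is known.*
2. *For any law of $X$, $P(\widehat\mu_n^+\ge\mu^+)\ge1-\alpha-\gamma$. If $\sup_{\theta\in\Theta_n}\|\theta-\theta_0\|\to0$ in probability, then $P(\widehat\mu_n^+>\mu^++\eta)\to0$ for every $\eta>0$.*

Thus weighting is optimal: no procedure that is valid for all outcome regressions can converge to a smaller bound. The enumeration serves only to prove attainability. Any single $(g,\lambda)$ chosen on a separate sample gives a valid limit in the same way.

### 3.3 Testing whether a target can close the gap

The equivalence test in [4] asks whether a complete reduction can be excluded. Here that hypothesis is $\mu_R\ge E_0Y$. It is rejected when $\widehat\mu_n^+$ falls below a lower confidence limit for $E_0Y$, with the error probabilities added. Rejection now excludes every combination of confounding and mismeasurement permitted by the model.

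## 4 The size of the hidden reduction

To isolate mismeasurement, take $\Lambda=1$ and write $B=\mu^+-\mu_{\rm obs}$. Without Assumption 2, quantile balancing in the $\Gamma$-model gives the bound

$$(1-\Gamma^{-1})\,E_1\big[w\min\{1-b,\;\Gamma b\}\big],\tag{3}$$

which has order $\log\Gamma$. Under the variance constraint, Cauchy–Schwarz gives order $\sigma$.

Monotonicity changes both orders. A step of the dose-response curve creates bias only among people whose errors can carry them across it, and the steps have total height at most one.

### 4.1 Worst-case bias as a product of two terms

**Corollary 1.** *In the $\Gamma$-model,*

$$B\le\frac{\Gamma-1}{\Gamma+1}\;E_1\Big[\sup_{t\in\mathbb R}P_0\big(|\log w-t|\le\log\Gamma\;\big|\;X\big)\Big].$$

*For every law of $(G,X,Z)$, some outcome law attains equality within the basic model.*

The first factor measures the error. The second measures how concentrated the observed weights are, and it can be computed before seeing outcomes. It is at least $1/2$ for a binary report. It is $O(\log\Gamma)$ if $\log w$ has a bounded conditional density in group 0.

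For a score with well-separated levels, the sharp bound is also simple.

**Proposition 1.** *Consider one covariate stratum, with no variance constraint. Suppose $Z$ has levels $1,\dots,K$ and $\overline w_j<\underline w_{j+1}$ for $j<K$. Then*

$$B=\max\sum_{j=1}^KP_1(Z=j)\min\big\{(w_j-\underline w_j)(q_j-b_j),\;(\overline w_j-w_j)(b_j-q_{j-1})\big\},$$

*where the maximum is over $0=q_0\le b_1\le q_1\le\dots\le b_K\le q_K=1$. The bound is attained in the basic model.*

### 4.2 Bounded error and reliability

Now consider a continuous report and no covariates. Suppose that $w$ has an absolutely continuous density $f$ on $\mathbb R$ in group 1, positive on $(w_-,w_+)$ and zero elsewhere, with $w_->0$. Suppose also that $b$ is a continuously differentiable function of $w$ on $[w_-,w_+]$, with $b'>0$ and $0<b<1$. These conditions concern only the observed law.

**Theorem 3 (Two attenuation laws).**

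1. *In the $\Gamma$-model, as $\varepsilon=\log\Gamma\to0$,*
$$B=\{1+o(1)\}\;\varepsilon^2\,E_1[w^2b'(w)].$$
*The sharp bound in the basic model has the same expansion. In (2), the expansion is achieved by $\lambda=0$ and the outcome-free weight*
$$g=w-\varepsilon^2\,\frac{(w^2f(w))'}{f(w)},\quad\text{truncated to }[w/\Gamma,\,w\Gamma].\tag{4}$$
2. *For the window $[w/\Gamma,w\Gamma]$ with any fixed $\Gamma>1$, as $\sigma\to0$,*
$$B=\{1+o(1)\}\left(\frac{81}{160}\,E_1[b'(w)]\right)^{1/3}\sigma^{4/3}.$$

The classical small-error approximation to the hidden reduction is $E_1[\operatorname{Var}_1(W\mid Z)\,b'(w)]$. It presumes a fixed smooth latent curve [8,9]. The largest conditional variance in the $\Gamma$-model is $w^2(\Gamma-1)^2/\Gamma\sim w^2\varepsilon^2$. Part 1 therefore says that the classical formula, evaluated at this variance, is asymptotically the worst case over all monotone curves and all error laws.

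Part 2 says that reliability alone does not justify the formula. The classical correction has order $\sigma^2\asymp1-r$, while the sharp bound has order $(1-r)^{2/3}$. In the worst case, errors concentrate among people close to their own threshold of response. That construction uses $S$. By Theorem 2, it also constrains valid inference in the basic model once a continuous covariate is included, even an irrelevant one.

## 5 Illustration: grading parental support

We have not reanalyzed the ABCD data. Instead we compare two hypothetical populations that match the published means. In our coding these are $E_1Y=0.549$ and $\mu_{\rm obs}=0.589$.

- **Two levels.** The higher level has probability 0.80 in group 1 and 0.95 in group 0.
- **Five levels.** The levels are equally likely in group 0 and have probabilities proportional to $16,8,4,2,1$ in group 1.

In each population $b$ is linear in the level, so the two means determine it. Its step $d$ is $4/15$ in the first population and $31/900$ in the second. We take $\Lambda=1$ and $\Gamma=1.4$, so that Proposition 1 applies to both.

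| Bound on the hidden reduction | Two levels | Five levels |
|---|---|---|
| Normalized weight-ratio bound of [4] | 0.148 | 0.148 |
| Quantile balancing, Equation (3) | 0.117 | 0.117 |
| Sharp bound under monotonicity | 0.101 | 0.007 |

The entries in the last row are $0.95(\Gamma-1)d$ and $(1-\Gamma^{-1})\{2+\Gamma+(1-\Gamma^{-1})^2\}d/5$.

With two levels, an observed reduction of 0.04 is compatible with a true reduction of 0.141, more than half of the disparity. With five levels, the true reduction is at most 0.047. The earlier bounds do not distinguish the two studies.

## 6 Discussion

Discarding an intervention target requires an upper bound on what it could achieve. We have found that bound when the exposure is both confounded and mismeasured, and shown that weighting attains it. For design, the results favor retaining a finely graded exposure. They also show that a bound on the largest error gives more protection than a reliability coefficient.

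The upper bound remains valid in two further settings, since the forward part of Lemma 1 is unchanged. One is an outcome in $[0,1]$. The other is the basic model with weights that condition only on allowable covariates in the numerator, provided the law of $Z$ given $(T,X)$ depends only on $T$ and those covariates. We do not claim sharpness in either setting.

We also have not determined the population identified set of the basic model when windows overlap. Theorem 2 shows that any improvement over $\mu^+$ cannot be learned when $X$ has no atoms, but it could matter with discrete covariates. Finally, the gains depend on nondifferential reporting. If distress itself changes how a child rates a parent, Assumption 1 fails and a separate sensitivity parameter is needed.

## Appendix: Proofs and derivations

### A.1 Reduction to staircases

A *reduced form* is a law of $(V,S,W,M)$ with $V\sim P_1$ and $M\in[0,1]$ that satisfies:

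- **(R1)** $S\perp Z\mid X$.
- **(R2)** $\underline w\le W\le\overline w$ and $E[W\mid V,S]=w$.
- **(R3)** Given $H=(X,S)$, the pair $(W,M)$ is comonotone. That is, it is concentrated on a totally ordered subset of $\mathbb R^2$.

Its *value* is $E[W\psi(M)]$, its *cost* is $E(W-w)^2$ and its *regression* is $E[M\mid V]$. It is *feasible* if its cost is at most $\sigma^2$ and its regression is $b$.

**Lemma 1.** *(i) A model that satisfies Assumptions 1–4 and generates the observed law induces a feasible reduced form, and*
$$E[W\psi_-(M)]\le\mu_R\le E[W\psi(M)].$$

*(ii) Every reduced form of cost at most $\sigma^2$ is induced by a model satisfying Assumptions 1–4, with the same $S$. This model has the observed law of $(G,X,Z)$, the observed law in group 0, and $E_1[Y\mid V]=E[M\mid V]$. It can be chosen to attain either inequality in (i).*

*Proof.* (i) Conditions (R1) and (R3) follow from Assumptions 1 and 2. The groups share the law of $Z$ given $(T,H)$. Hence, given $H$, the likelihood ratio of $(T,Z)$ between the groups is $W$, and that of $Z$ is $E_1[W\mid Z,H]$. The latter equals $w$ because $S\perp(G,Z)\mid X$. This and Assumption 4 give (R2) and the cost bound. Also $E_1[Y\mid T,H,Z]=M$, so the regression is $b$.

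Assumption 3 gives $\mu_R=E_1[WY/\kappa]$ and $E_1[1/\kappa\mid T,H]=1$. Therefore $E_1[Y/\kappa\mid T,H]\le\Lambda M$, and

$$E_1[Y/\kappa\mid T,H]=1-E_1[(1-Y)/\kappa\mid T,H]\le1-(1-M)/\Lambda.$$

This proves the upper bound. Applying it to $1-Y$ proves the lower bound.

(ii) In group 1, let $T$ be the randomized conditional rank of $W+M$ given $H$ [24]. Then $T$ is uniform on $[0,1]$ given $H$. By (R3), $W$ and $M$ are almost surely their conditional quantile functions evaluated at $T$. Call these nondecreasing functions $w^*$ and $m$.

Draw $\xi\in[0,1)$ independently, with distribution function $\psi^{-1}$. Its density takes only the values $1/\Lambda$ and $\Lambda$. Put

$$U=(T+\xi)\bmod1,\qquad Y(t)=1\{(U-t)\bmod1<\psi(m(t,H))\}.$$

Given $H$, both $T$ and $U$ are uniform, and their joint density lies in $[1/\Lambda,\Lambda]$. Since $Y(t)$ is a function of $(H,U)$, Assumption 3 holds. We have $Y=1\{\xi<\psi(M)\}$, so $P_1(Y=1\mid T,H,Z)=M$. Also $E_1[Y(t)\mid H]=\psi(m(t,H))$.

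In group 0, draw $X$ from its observed law. Given $X$, draw $(S,T,Z)$ from the group 1 law reweighted by $W$. By (R1) and (R2), this preserves the conditional law of $S$, keeps $S\perp Z\mid X$, and gives $Z$ its observed law. It preserves the law of $Z$ given $(T,H)$, because $W$ is a function of $(T,H)$. The ideal weight is then $W$. Draw the group 0 outcome from its observed law given $V$.

All four assumptions hold, and $\mu_R=E[W\psi(M)]$. For the lower value use $Y(t)=1\{(U-t)\bmod1\ge\psi(1-m(t,H))\}$. ∎

A *staircase form* is a reduced form $(V,S,W,A)$ in which $S=(S_1,S_2)$ and $(W,A)\in D_S$. Each $D_s$ is totally ordered, so (R3) is automatic.

**Lemma 2.** *Every reduced form has the same value, cost and regression as some staircase form. If $\Lambda=1$, one can take $S_1=S_2$ and $A\in\{0,1\}$.*

*Proof.* Let $\rho$ be an independent uniform variable and set

$$A=a_\Lambda1\{M>\rho a_\Lambda\}+(1-a_\Lambda)1\{M>a_\Lambda+\rho(1-a_\Lambda)\}.$$

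This rounds $M$ without bias to an adjacent point of $\{0,a_\Lambda,1\}$. Since $\psi$ is affine between those points, averaging $\psi(A)$ over $\rho$ gives $\psi(M)$. Value, cost and regression are therefore unchanged.

Given $(H,\rho)$, the pair $(W,A)$ is comonotone. Let $S_1$ and $S_2$ be the conditional essential suprema of $W1\{A=0\}$ and $W1\{A<1\}$. Then $(W,A)\in D_{(S_1,S_2)}$ almost surely. The new stratifier is a function of $(H,\rho)$, so (R1) and (R2) persist by iterated expectation. When $\Lambda=1$, use $A=1\{M>\rho\}$ instead. ∎

### A.2 Proof of Theorem 1

Two compatible models can be mixed by an independent coin that is included in $S$. The compatible values therefore form an interval. By Lemmas 1 and 2, its upper endpoint is the supremum of the value over feasible staircase forms.

**Compactness.** The set $\mathcal K=\{(s,y,a):(y,a)\in D_s\}$ is compact. Consider laws of $(V,S,W,A)$ with $V\sim P_1$ and $(S,W,A)\in\mathcal K$. They form a compact set in the topology generated by integrals of bounded functions that are measurable in $v$ and continuous on $\mathcal K$. This is the compactness theorem for Young measures with a compact fiber [25].

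The set $\mathcal Q$ of staircase forms is cut out by the equations

$$E[\{k(V)-E_1(k\mid X)\}\varphi(S)]=0,\qquad E[k(V)\varphi(S)(W-w)]=0,$$

$$E[(\underline w-W)_++(W-\overline w)_+]=0,$$

for all bounded measurable $k$ and continuous $\varphi$. Hence $\mathcal Q$ is compact and convex. Its feasible subset is closed and nonempty, so the supremum is attained.

**Duality.** For $Q\in\mathcal Q$ let

$$\mathcal L(Q;g,\lambda)=E_Q[W\psi(A)-gA-\lambda(W-w)^2]+E_1[gY]+\lambda\sigma^2.$$

The infimum over $(g,\lambda)$ equals the value of $Q$ if $Q$ is feasible, and is $-\infty$ otherwise. Sion's theorem [26] permits interchanging maximum and infimum for a separately continuous affine function on two convex sets, one of which is compact. It remains to show that

$$\max_{Q\in\mathcal Q}E_Q[W\psi(A)-gA-\lambda(W-w)^2]=E_1[c_{g,\lambda}(X)].\tag{5}$$

Conditioning on $(V,S)$ and using (R2) bounds each expectation on the left by $E_Q[h_S(V)]$. Conditioning on $(X,S)$ and using (R1) bounds this by the right side.

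For the reverse inequality, the feasible laws in (1) form a nonempty compact set, with closed graph in $(s,w,\underline w,\overline w)$. Thus $h$ is bounded and upper semicontinuous in these arguments and in the number $g(v)$. By Fatou's lemma, $E_1[h_s(V)\mid X=x]$ is upper semicontinuous in $s$, so its maximum is attained.

A Borel optimization problem whose maxima are attained has a universally measurable maximizer [27, Proposition 7.50]. Select a maximizer $s(x)$, and then a maximizing law in (1) at $(s(x),v)$. These define an element of $\mathcal Q$ that attains the right side of (5). Part 1 follows.

**Lower endpoint.** The function $\psi_-$ is nondecreasing and convex. Comonotone variables have nonnegative covariance, so (R2) and (R3) give

$$E[W\psi_-(M)\mid V,S]\ge w\,E[\psi_-(M)\mid V,S].$$

Jensen's inequality and Lemma 1(i) now give $\mu_R\ge E_1[w\psi_-(b)]$. If $w$ and $b$ are comonotone given $X$, apply Lemma 1(ii) with $(W,M)=(w,b)$. ∎

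### A.3 Proof of Theorem 2

**Part 1.** Take a feasible reduced form of value $\mu^+\le1$ and fix $\eta\in(0,1)$. With probability $\eta$, using an independent coin included in $S$, replace $(W,M)$ by $(w,0)$. The new form has value $(1-\eta)\mu^+$, cost at most $(1-\eta)\sigma^2$ and regression $(1-\eta)b$. Its observed law $P_\eta$ is within $\eta$ of $P$ in total variation.

Represent $S$ as $\phi(X,\zeta)$, with $\zeta$ uniform and independent of $X$. Partition the covariate space into $N$ cells of $P_1$-probability $1/N$. Draw independent uniforms $\boldsymbol\zeta=(\zeta_1,\dots,\zeta_N)$. For $x$ in cell $j$, use the conditional law of $(Z,W,M)$ given $X=x$ and $S=\phi(x,\zeta_j)$. By (R1)–(R3) and Fubini's theorem, for almost every $\boldsymbol\zeta$ this defines a reduced form with no stratifier.

Its value and cost are averages of $N$ independent, uniformly bounded variables. Their expectations are the value and cost of the form above. Hence, with probability tending to one as $N\to\infty$, the cost is at most $\sigma^2$ and the value is at least $\mu^+-2\eta$. On this event Lemma 1(ii) supplies a basic model, whose observed law $P_{\boldsymbol\zeta}$ must satisfy

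$$P_{\boldsymbol\zeta}^n(L_n\ge\mu^+-2\eta)\ge1-\alpha.$$

Now average $P_{\boldsymbol\zeta}^n$ over $\boldsymbol\zeta$. Unless two group 1 observations share a cell, they use independent uniforms. The average is therefore within $n^2/N$ of $P_\eta^n$ in total variation. Letting $N\to\infty$ gives

$$P^n(L_n\ge\mu^+-2\eta)\ge1-\alpha-n\eta.$$

Let $\eta\downarrow0$. Every law used has the same distribution of $(G,X,Z)$, so knowing that distribution does not help.

**Part 2.** From (1), $-\|g\|_\infty\le h_s\le C+\|g\|_\infty$; the lower bound follows by taking $W'=w$. So the $j$th summand has absolute value at most $B_j$. Apply Hoeffding's inequality at $\theta_0$, conditionally on $n_1$, with error probability $\alpha2^{-j}$. With probability at least $1-\alpha$, every term in the infimum at $\theta_0$ is at least its population counterpart in (2), and hence at least $\mu^+$. Intersecting with $\{\theta_0\in\Theta_n\}$ proves coverage.

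The objective in (2) is 2-Lipschitz in $g\in L^1(P_1)$ and $C^2$-Lipschitz in $\lambda$. Some $(g_j,\lambda_j)$ therefore comes within $\eta/3$ of $\mu^+$. Fix this pair.

For each $x$, the penalty $c^\theta(x)$ is upper semicontinuous at $\theta_0$. To see this, take $\theta_k\to\theta_0$ and pass to a subsequence along which the maximizing staircases converge. Scheffé's lemma gives convergence of the conditional exposure laws in total variation. Upper semicontinuity of $h$ and Fatou's lemma then give $\limsup c^{\theta_k}(x)\le c^{\theta_0}(x)$.

By bounded convergence, some ball $\mathcal N$ around $\theta_0$ satisfies

$$E_1\Big[\sup_{\theta\in\mathcal N}c^\theta(X)\Big]\le E_1[c^{\theta_0}(X)]+\eta/3.$$

With probability tending to one, $\Theta_n\subset\mathcal N$. The law of large numbers for $g_jY+\sup_{\mathcal N}c^\theta(X)$ completes the proof. ∎

### A.4 Proofs of Corollary 1 and Proposition 1

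From now on $\Lambda=1$. The objective in (1) is then affine in $A$, and a staircase variable is the average of two threshold indicators. So in computing $c_{g,\lambda}$ we may take a single threshold $s$ and $A\in\{0,1\}$. Lemma 2 allows the same for reduced forms. For any feasible form,

$$E[WM]-\mu_{\rm obs}=E[(W-w)M].\tag{6}$$

Let $\lambda=0$ and let $g$ lie in the window. If $s>\overline w$, then $A=0$ and $h_s=0$. If $s<\underline w$, then $A=1$ and $h_s=w-g$. Otherwise, for a nondegenerate window, convexity gives

$$(W'-g)A\le(W'-g)_+\le(\overline w-g)\frac{W'-\underline w}{\overline w-\underline w},$$

with equality at $(\underline w,0)$ and $(\overline w,1)$. In the $\Gamma$-model this yields

$$h_s=(w-g)1\{w>s\Gamma\}+\left\{\frac{\Gamma-1}{\Gamma+1}\,w+\frac{w-g}{\Gamma+1}\right\}1\{s/\Gamma\le w\le s\Gamma\}.\tag{7}$$

**Corollary 1.** Take $g=w$ in (2) and (7), and use $E_1[wk(Z)\mid X]=E_0[k(Z)\mid X]$. The maximizer constructed for (5) has a threshold that is a function of $X$. By Lemma 1(ii), it gives a basic model that attains equality. ∎

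**Proposition 1.** Take a feasible form with a single threshold $S$. Let $I_0=0$, $I_K=1$ and $I_j=1\{S\le\overline w_j\}$ for $0<j<K$. Put $q_j=EI_j$. At level $j$ we have $I_{j-1}\le A\le I_j$, so (R1) gives $q_{j-1}\le b_j\le q_j$. By (R2), with expectations conditional on $Z=j$,

$$E[(W-w_j)A]=E[(W-w_j)(A-I_{j-1})]\le(\overline w_j-w_j)(b_j-q_{j-1}),$$

$$E[(W-w_j)A]=E[(w_j-W)(I_j-A)]\le(w_j-\underline w_j)(q_j-b_j).$$

Together with (6), this proves the upper bound.

Conversely, fix admissible $q_j$. At level $j$, couple $W\in\{\underline w_j,\overline w_j\}$ and $M\in\{q_{j-1},q_j\}$ comonotonically, with means $w_j$ and $b_j$. Comonotone Bernoulli variables with means $p$ and $p'$ have covariance $\min\{p(1-p'),p'(1-p)\}$. After rescaling, this is the stated minimum. The supports at successive levels are ordered, so (R3) holds with no stratifier. ∎

### A.5 Proof of Theorem 3

Extend $b$ to a neighborhood of $[w_-,w_+]$ so that it has values in $(0,1)$ and a uniformly continuous derivative that is at least some $\beta>0$.

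**Part 1, upper bound.** Put $\chi(y)=-(y^2f(y))'/f(y)$. Then $E_1|\chi(w)|<\infty$ and

$$E_1[\chi(w)1\{w>s\}]=s^2f(s).$$

The weight (4) is $w+\varepsilon^2\chi_\varepsilon(w)$, where $|\chi_\varepsilon|\le|\chi|$ and $\chi_\varepsilon\to\chi$ in $L^1(P_1)$.

Let $N_s=\{s/\Gamma\le w\le s\Gamma\}$. Uniformly in $s$, we have $P_1(N_s)\to0$, and uniform continuity of $f$ gives

$$E_1[w1_{N_s}]=\int_{-\varepsilon}^{\varepsilon}(se^v)^2f(se^v)\,dv=2\varepsilon\{s^2f(s)+o(1)\}.$$

Since $(\Gamma-1)/(\Gamma+1)=\varepsilon/2+O(\varepsilon^3)$, Equation (7) gives

$$E_1h_s=\varepsilon^2s^2f(s)-\varepsilon^2E_1[\chi_\varepsilon1\{w>s\}]+O\big(\varepsilon^2E_1[|\chi|1_{N_s}]\big)+o(\varepsilon^2)=o(\varepsilon^2),$$

again uniformly in $s$. By (2), $B\le\varepsilon^2E_1[\chi b]+o(\varepsilon^2)$. Integration by parts gives $E_1[\chi b]=E_1[w^2b'(w)]$.

**Part 1, lower bound.** For any $W$ in the window with conditional mean $w$, Taylor's theorem gives

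$$|E[b(W)\mid w]-b(w)|\le\varepsilon\omega_\varepsilon,$$

where $\omega_\varepsilon\to0$ does not depend on the law of $W$. Choose $\delta=o(\varepsilon)$ with $\varepsilon\omega_\varepsilon=o(\delta)$.

Given $w$, let $W$ take as its two values the smallest and largest points of $\delta\mathbb Z$ in the window, with mean $w$. Its variance is $w^2\varepsilon^2\{1+o(1)\}$. Let $M=b(W\pm\delta/2)$, with the sign drawn independently of $W$ given $w$.

The two signs move the conditional mean by at least $\beta\delta/2$ in opposite directions. For small $\varepsilon$ this exceeds $\varepsilon\omega_\varepsilon$, so the sign probability can be chosen to give $E[M\mid w]=b(w)$ exactly. Distinct values of $W$ differ by at least $\delta$, so $(W,M)$ is comonotone. This is a feasible form with no stratifier. Uniformly in $w$,

$$E[(W-w)M\mid w]=b'(w)w^2\varepsilon^2+o(\varepsilon^2)+O(\varepsilon\delta).$$

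Equation (6) and Lemma 1(ii) complete part 1.

**Part 2, upper bound.** Write $J=E_1b'(w)$. Take a feasible form with a single threshold $S$, whose distribution function is $F$. By (R1), $S$ is independent of $w$.

Condition on $(V,S)$ and suppose first that $w\le S$. Let $\pi=\Pr(A=1)$. If $\pi\in\{0,1\}$, then $E[(W-w)A]=0$. Otherwise put $D=E[W-w\mid A=1]\ge S-w$. Then

$$E[(W-w)A]=\pi D,\qquad E(W-w)^2\ge\frac{\pi D^2}{1-\pi}.$$

For $\lambda>0$, elementary maximization gives

$$\sup_{0\le\pi<1}\left\{\pi D-\frac{\lambda\pi D^2}{1-\pi}\right\}=D\big(1-\sqrt{\lambda D}\big)_+^2.$$

The case $w>S$ is symmetric, using $w-W$ and $1-A$. Maximizing over $D\ge|w-S|$ shows that

$$E[(W-w)A-\lambda(W-w)^2\mid V,S]\le\lambda^{-1}k(\lambda|w-S|),$$

where

$$k(d)=\begin{cases}1/16,&0\le d\le1/4,\\ d(1-\sqrt d)^2,&1/4\le d\le1,\\ 0,&d\ge1,\end{cases}\qquad \int_{\mathbb R}k(|v|)\,dv=\frac3{40}.$$

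By independence and uniform continuity of $f$, as $\lambda\to\infty$,

$$E[(W-w)A]\le\lambda\sigma^2+\frac{3}{40\lambda^2}\left\{\int f\,dF+o(1)\right\}.\tag{8}$$

Next, $A\ne1\{S\le w\}$ implies $|W-w|\ge|S-w|$. So for every $\eta>0$,

$$E_1|b(w)-F(w)|\le2\eta\|f\|_\infty+\sigma^2/\eta^2.$$

Along any sequence of feasible forms with $\sigma\to0$, it follows that $F\to b$ in Lebesgue measure on $(w_-,w_+)$. Hence

$$\int f\,dF=-\int f'F\;\longrightarrow\;-\int f'b=J.$$

Taking $\lambda=\{3J/(20\sigma^2)\}^{1/3}$ in (8) gives $B\le\{1+o(1)\}(81J\sigma^4/160)^{1/3}$.

**Part 2, lower bound.** Draw $S$ independently of $w$. Let its distribution function $F$ equal $b$ on a neighborhood of $[w_-,w_+]$, and put the remaining mass at $0$ and $C$. With $d=\lambda|w-S|$, define $(W,A)$ as follows.

- If $d\ge1$, set $W=w$ and $A=1\{w>S\}$.
- If $1/4\le d<1$, then with probability $1-\sqrt d$ set $W=S$ and $A=1\{w<S\}$. Otherwise move $W$ from $w$ by $\sqrt d(1-\sqrt d)/\lambda$ in the direction away from $S$, and set $A=1\{w>S\}$.
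- If $d<1/4$, set $W=w\pm1/(4\lambda)$ with equal probabilities, with $A=1$ for the plus sign.

In each case $W$ has conditional mean $w$, and $(W,A)$ lies on the staircase. Also $|W-w|\le1/\lambda$, so the window constraint holds for large $\lambda$.

The difference $\Pr(A=1\mid w,S)-1\{w>S\}$ is almost everywhere an odd function of $\lambda(w-S)$, supported on $[-1,1]$. Since $F'$ is uniformly continuous near the support of $w$, we obtain $\Pr(A=1\mid w)=b(w)+o(1/\lambda)$ uniformly.

We remove this discrepancy on $\{d\le1/8\}$, which has conditional probability at least $\beta/(4\lambda)$. On that event use

$$(W,A)=\begin{cases}\big(w+(1-\pi)/(2\lambda),\;1\big)&\text{with probability }\pi,\\ \big(w-\pi/(2\lambda),\;0\big)&\text{otherwise.}\end{cases}$$

A choice $\pi=\pi(w)=1/2+o(1)$ makes the regression exactly $b$. The conditional mean of $W$ is unchanged, and the staircase constraint holds once $\pi\in[1/4,3/4]$.

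Integrating over $S$ and $w$ gives

$$E[(W-w)A]=\frac{J+o(1)}{\lambda^2}\left\{\frac1{16}+2\int_{1/4}^1v(1-\sqrt v)\,dv\right\}=\frac{9J+o(1)}{40\lambda^2},$$

$$E(W-w)^2=\frac{J+o(1)}{\lambda^3}\left\{\frac1{32}+2\int_{1/4}^1v^{3/2}(1-\sqrt v)\,dv\right\}=\frac{3J+o(1)}{20\lambda^3}.$$

Fix $\eta>0$ and take $\lambda=(1+\eta)\{3J/(20\sigma^2)\}^{1/3}$. The form is feasible for small $\sigma$, and

$$B\ge\{(1+\eta)^{-2}+o(1)\}\,(81J\sigma^4/160)^{1/3}.$$

Letting $\eta\downarrow0$ completes the proof. ∎

## References

1. Jackson JW, VanderWeele TJ. Decomposition analysis to identify intervention targets for reducing disparities. *Epidemiology*. 2018.
2. Jackson JW. Meaningful causal decompositions in health equity research. *Epidemiology*. 2021.
3. Jackson JW, Chang TH, Meche A, Nguyen TQ. Estimation strategies for causal decomposition analysis with allowability specifications. arXiv:2602.07825.
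4. Shen AA, Visoki E, Barzilay R, Pimentel SD. A calibrated sensitivity analysis for weighted causal decompositions. *Stat Med*. 2025. arXiv:2407.00139.
5. Kaufman JS, Cooper RS, McGee DL. Socioeconomic status and health in blacks and whites: the problem of residual confounding and the resiliency of race. *Epidemiology*. 1997.
6. Ogburn EL, VanderWeele TJ. Bias attenuation results for nondifferentially mismeasured ordinal and coarsened confounders. *Biometrika*. 2013.
7. le Cessie S, et al. Quantification of bias in direct effects estimates due to different types of measurement error in the mediator. *Epidemiology*. 2012.
8. Chesher A. The effect of measurement error. *Biometrika*. 1991.
9. Battistin E, Chesher A. Treatment effect estimation with covariate measurement error. *J Econom*. 2014.
10. Kuroki M, Pearl J. Measurement bias and effect restoration in causal inference. *Biometrika*. 2014.
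11. Miao W, Geng Z, Tchetgen Tchetgen EJ. Identifying causal effects with proxy variables of an unmeasured confounder. *Biometrika*. 2018.
12. Manski CF, Tamer E. Inference on regressions with interval data on a regressor or outcome. *Econometrica*. 2002.
13. Guo W, Yin M, Wang Y, Jordan MI. Partial identification with noisy covariates: a robust optimization approach. arXiv:2202.10665.
14. Tan Z. A distributional approach for causal inference using propensity scores. *J Am Stat Assoc*. 2006.
15. Zhao Q, Small DS, Bhattacharya BB. Sensitivity analysis for inverse probability weighting estimators via the percentile bootstrap. *J R Stat Soc B*. 2019.
16. Dorn J, Guo K. Sharp sensitivity analysis for inverse propensity weighting via quantile balancing. *J Am Stat Assoc*. 2023.
17. Bonvini M, Kennedy EH, Ventura V, Wasserman L. Sensitivity analysis for marginal structural models. Preprint. 2022.
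18. Levis AW, Kennedy EH, McClean A, Balakrishnan S, Wasserman L. Stochastic interventions, sensitivity analysis, and optimal transport. arXiv:2411.14285.
19. Huang M, Pimentel SD. Variance-based sensitivity analysis for weighting estimators results in more informative bounds. arXiv:2208.01691.
20. Rudolph KE, Stuart EA. Using sensitivity analyses for unobserved confounding to address covariate measurement error in propensity score methods. *Am J Epidemiol*. 2018.
21. Ji W, Lei L, Spector A. Model-agnostic covariate-assisted inference on partially identified causal effects. arXiv:2310.08115.
22. Barber RF. Is distribution-free inference possible for binary regression? *Electron J Stat*. 2020.
23. Berger RL, Boos DD. P values maximized over a confidence set for the nuisance parameter. *J Am Stat Assoc*. 1994.
24. Rüschendorf L. On the distributional transform, Sklar's theorem, and the empirical copula process. *J Stat Plan Inference*. 2009.
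25. Valadier M. Young measures. In: *Methods of Nonconvex Analysis*. Springer; 1990.
26. Sion M. On general minimax theorems. *Pac J Math*. 1958.
27. Bertsekas DP, Shreve SE. *Stochastic Optimal Control: The Discrete Time Case*. Academic Press; 1978.
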